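# A quasi-polynomial lower bound for robust Nash equilibria with common payoffs and one confused pair, under ETH for PPAD

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust games of Perchet (2020), each player sees a linear image of the opponent's mixed action and maximizes the worst compatible payoff. For semi-standard information with kernels of bounded dimension, his reduction to bi-matrix games yields equilibria of any constant accuracy in time $n^{O(\log n)}$.

We show that this is essentially optimal, assuming the Exponential Time Hypothesis (ETH) for PPAD. Some constant accuracy requires time $n^{\log n/(\log\log n)^{O(1)}}$ even when the players have the same payoffs in $[0,1]$, one is fully informed, and the other confuses just two actions. The same bound holds for bi-matrix games whose matrices differ in one entry. Without any hypothesis, we obtain such games in which all equilibria of that accuracy have supports of size $\Omega(\log n/\log\log n)$.

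**Keywords:** Robust games; Common payoffs; Approximate equilibria; Lower bounds

## 1. Introduction.

A decision maker who cannot tell several situations apart may choose the action whose worst outcome is best (Gilboa and Schmeidler, 1989). Games between such players are called robust (Aghassi and Bertsimas, 2006). Perchet (2020) describes the uncertainty of each player by a linear map. When these maps merely group actions into cells and have kernels of bounded dimension, he reduces the robust game to a bi-matrix game of polynomial size.

This reduction ignores any structure in the original payoffs. One may hope to do much better when the original game is easy and the uncertainty is small. For zero-sum games the hope is justified, since optimal strategies remain robust best responses whatever the information. The other classical easy case is that of common payoffs, where a largest entry of the matrix is an equilibrium. We show that here the hope fails as soon as one player confuses two actions.

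### Main results and outline.

We turn an End-of-Line instance of size $s$ into a game with common payoffs, one confused pair and $2^{O(\sqrt s\log s)}$ actions. Every equilibrium of a small constant accuracy reveals a solution. Section 2 states this result and its consequences.

Section 3 shows that one confused pair provides a single scalar feedback loop around a common-interest game. Section 4 recalls two tools, and Section 5 gives the construction. The main difficulty is to force cooperating players to randomize over many actions with a constant margin. We do so by leading them, two dimensions at a time, to the interior minimum of a convex function that they are trying to maximize. The longer proofs are in Appendix A.

### Relation to earlier work.

Lipton et al. (2003) compute $\varepsilon$-equilibria of bi-matrix games in time $n^{O(\log n/\varepsilon^2)}$. Under ETH for PPAD, Rubinstein (2016) proved a lower bound of $n^{\log^{1-o(1)}n}$; see also Golowich (2026). Babichenko et al. (2016) obtained $n^{\tilde\Omega(\log n)}$ from an additional PCP conjecture, a proof of which has been announced (OpenAI, 2026). These bounds concern unrestricted games, where randomization can be forced by a large zero-sum gadget such as that of Althöfer (1994). Such a gadget is unavailable when the matrices differ in one entry.

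Games $(R,C)$ with $R+C$ of fixed rank admit a fully polynomial approximation scheme (Kannan and Theobald, 2010). Their exact equilibria are easy to find at rank one (Adsul et al., 2021) and PPAD-hard at rank three (Mehta, 2018). Under ETH for PPAD, our result excludes any polynomial approximation scheme when $R-C$ has rank one. The hardness results for coordination games of Ghosh and Hollender (2024) and Anagnostides et al. (2026b) concern exact or very accurate solutions.

Several ingredients are borrowed. The reversible program follows Bennett (1973) and the local End-of-Line problem of Rubinstein (2016). Actions of about $\sqrt s$ bits go back to Aaronson et al. (2014). Decreasing weights and agents that select tangent planes appear in Fearnley et al. (2024) and Anagnostides et al. (2026a), respectively. Our lap counters resemble the token ring of Dijkstra (1974), and the rescaling in Lemma 6 is the gauge transformation of Hatano and Nelson (1996). From the theory of PCPs we use only the test of Polishchuk and Spielman (1994).

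## 2. Robust games with common payoffs.

**Payoffs and messages.** The players have finite action sets $\mathcal A,\mathcal B$, with $n=|\mathcal A|+|\mathcal B|$, and rational payoffs $u,v$ in $[0,1]$, extended bilinearly. Given linear maps $\mathbf M$ and $\mathbf N$, they maximize
$$\underline u(x,y)=\min_{y'\in\Delta(\mathcal B):\,\mathbf M y'=\mathbf M y}u(x,y'),\qquad \underline v(x,y)=\min_{x'\in\Delta(\mathcal A):\,\mathbf N x'=\mathbf N x}v(x',y).$$
The game is *semi-standard* if each map reveals exactly the probabilities of the cells of a partition of the opponent's actions.

**Definition 1** *A pair $(x,y)$ is an $\varepsilon$-equilibrium if $x$ maximizes $\underline u(\cdot,y)$ and $y$ maximizes $\underline v(x,\cdot)$, both up to $\varepsilon$. A one-pair game is a semi-standard game in which $u=v$, one cell of $\mathcal B$ has two actions, and all other cells of $\mathcal A$ and $\mathcal B$ are singletons.*

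In a one-pair game the kernels have dimensions one and zero. Known results give the following upper bound.

**Proposition 2** *For fixed $\varepsilon>0$, an $\varepsilon$-equilibrium of a semi-standard game with kernels of bounded dimension can be found in time $n^{O(\log n)}$.*

**Proof:** Perchet (2020, Lemma 4, Corollaries 6 and 8) constructs polynomially many mixed actions for each player, among which there is always a best response. Apply the algorithm of Lipton et al. to the bi-matrix game with these actions and payoffs $\underline u,\underline v$. Each of these functions is concave in the player's own action and linear in the opponent's. Averaging the result therefore gives an $\varepsilon$-equilibrium. □

**End-of-Line.** An instance consists of circuits $S,P$ from bit strings to bit strings of the same length, with $P(0)=0\ne S(0)$. Its size $s$ counts the inputs and the gates, which have fan-in at most two. A solution is an $X$ with $P(S(X))\ne X$, or a $Y\neq0$ with $S(P(Y))\ne Y$. *ETH for PPAD* (Babichenko et al., 2016; Rubinstein, 2016) asserts that, for some constant $c$, this problem cannot be solved in time $2^{O(s/\log^c s)}$.

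**Theorem 3** *There is a constant $\varepsilon>0$ with the following property. An End-of-Line instance of size $s$ can be transformed in time $2^{O(\sqrt s\log s)}$ into a one-pair game, any $\varepsilon$-equilibrium of which yields a solution in polynomial time. The same holds for bi-matrix games with payoffs in $[0,1]$ whose matrices differ in exactly one entry.*

**Corollary 4** *For this $\varepsilon$ and for both classes of games:*

*i) Under ETH for PPAD, there is a constant $c'$ such that no algorithm finds an $\varepsilon$-equilibrium in time $n^{\log n/(\log\log n)^{c'}}$.*

*ii) Unconditionally, for infinitely many $n$, there is a game in which both supports of every $\varepsilon$-equilibrium have size $\Omega(\log n/\log\log n)$.*

Below, constants never depend on the instance, but they may depend on constants chosen earlier.

## 3. A warm-up: one feedback loop

### 3.1. Controlled teams

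A *team* is a set of agents divided into two sides. Each agent has finitely many actions, and $z_a$ is the probability of action $a$ in the profile $z=(z^1,z^2)$. An action is *played* if $z_a>0$.

A *potential* is a function $\Pi(z)=(z^1)^\top Wz^2$. Terms involving only one agent can be absorbed into $W$. A profile is *$\varepsilon$-stable* if every played action maximizes $\Pi$ up to $\varepsilon$ among the actions of its agent, the other agents being fixed.

A *test* is a maximum of affine functions, called its pieces, of a parameter $\lambda$ and of the strategies of one side. It has two distinct constant thresholds. It is true at or above the upper one, false at or below the lower one, and *undecided* otherwise.

A *sensor* is a formula in tests with connectives $\wedge,\vee,\neg$. A conjunction is true if both terms are true, false if one is false, and undecided otherwise. Disjunction is dual, and negation exchanges true and false.

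A *controlled team* consists of a sensor and of potentials
$$\Pi_\lambda(z)=\Pi(z)+\sum_a z_a\,r_a(\lambda),\qquad\lambda\in[0,11],$$
where each $r_a$ is computable in polynomial time. It is *bounded* if the number of agents, the length of the formula, all coefficients, and the values and Lipschitz constants of the $r_a$ are $O(1)$. The numbers of actions and pieces are unrestricted.

### 3.2. Reduction to one confused pair

In a *twisted team*, side 2 maximizes $(z^1)^\top Wz^2$, while side 1 maximizes $(z^1)^\top(W-cd^\top)z^2$ for two vectors $c,d$. Stability and boundedness are defined as before. The reductions below take polynomial time.

**Lemma 5** *For each constant $\varepsilon_0>0$, a bounded controlled team extends to a bounded twisted team with the following property, for some constant $\varepsilon_1>0$. Every $\varepsilon_1$-stable profile determines $\lambda$ and restricts to a profile $z$ such that*
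$$z\text{ is }\varepsilon_0\text{-stable for }\Pi_\lambda,\qquad \text{sensor true}\Rightarrow\lambda=11,\qquad \text{sensor false}\Rightarrow\lambda=0.\tag{1}$$

We regard a bi-matrix game as having one agent per side, so that its stable profiles are the well-supported approximate equilibria.

**Lemma 6** *For each constant $\varepsilon_1>0$, a bounded twisted team can be turned into a bi-matrix game $(R,C)$ with bounded entries, where $C-R$ has one positive entry and is zero elsewhere. For some constant $\varepsilon_2>0$, every $\varepsilon_2$-stable pair, conditioned on the actions of each agent, gives an $\varepsilon_1$-stable profile of the team.*

**Proposition 7** *For each constant $\varepsilon_0>0$, a bounded controlled team can be turned into a game of either class of Theorem 3 whose $\varepsilon$-equilibria yield pairs $(\lambda,z)$ satisfying (1), for some constant $\varepsilon>0$. Every action played in $z$ lies in the support of the equilibrium.*

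**Proof:** Apply the two lemmas, and rescale $R,C$ into $[0,1]$ by one affine map. In an $\varepsilon$-equilibrium of $(R,C)$, the actions more than $\sqrt\varepsilon$ below the optimum have probability at most $\sqrt\varepsilon$. Deleting them leaves a $3\sqrt\varepsilon$-stable pair. This settles the bi-matrix case.

Let $b$ be the column in which $R$ and $C$ differ. Let $u=v$ be the matrix $C$ with a new column $b'$, equal to column $b$ of $R$. Player 1 confuses $b$ and $b'$. Let $\bar y$ be obtained from $y$ by moving the weight of $b'$ to $b$. Column $b'$ is entrywise at most column $b$, so
$$\underline u(x,y)=x^\top R\bar y,\qquad \underline v(x,y)\le x^\top C\bar y .$$
Thus an $\varepsilon$-equilibrium $(x,y)$ gives an $\varepsilon$-equilibrium $(x,\bar y)$ of $(R,C)$. □

## 4. Reminder on reversible programs and bivariate polynomials

A *program* has Boolean variables and positions $p\in\mathbb Z/J$. At each position, some constraints on at most three variables are in force. Instruction $p$ leads from position $p$ to $p+1$ and involves at most three variables. It is idle or has one of three types:

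- An *assertion* adds a constraint, and applies only if that constraint holds.
- A *release* removes a constraint, and applies only if that constraint holds.
- A *rewriting* replaces a constraint determining a target variable by another such constraint, and updates the target. It applies only if the old constraint holds. The target occurs in no other constraint in force.

A *state* is a position together with an assignment. It is *valid* if it satisfies the constraints in force. The instructions define an injective partial successor map, which preserves validity in both directions.

**Lemma 8** *An End-of-Line instance gives a program with $O(s)$ variables and positions, where $J$ is a multiple of 16 and instructions $0,1,2$ are idle. A known valid state at position $0$, the source, has no predecessor. Every other valid state without predecessor, and every valid state without successor, contains a solution.*

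**Theorem 9 (Polishchuk and Spielman, 1994)** *Let $F$ be a field with $q$ elements. Let $f,g:F^2\to F$ be such that all $f(j,\cdot)$ and all $g(\cdot,j)$ are polynomials of degree at most $d$. Suppose that $f$ and $g$ differ on less than a fraction $\delta^2$ of $F^2$, and that $q>2\delta q+2d$. Then some polynomial of degree at most $d$ in each variable agrees with both outside a fraction $2\delta^2$ of $F^2$.*

## 5. Construction of the hard games.

The team has three parts. A *machine* runs the program of Lemma 8, storing states in mixed strategies. Four *pumps* force these strategies to be spread out. A *counter* operates the pumps. The machine and the counter are instances of one device, which we describe first.

### 5.1. Tracks

Fix $\theta=10^{-6}$ and $\mu=\theta/100$. Consider four agents $0,1,2,3$, divided into sides by parity, with the following data.

**Actions.** Every action has an *index* in a set $F$ of size $q$. Each agent has one *blank* action per index. The other actions of agent $i$ have a position $p\in\mathbb Z/J$ with $p\equiv i\pmod 4$, where $16$ divides $J$. Their *lap* is $\ell=\lfloor p/4\rfloor\bmod4$. A profile is *spread* if each agent's index distribution is within $\theta$ of uniform in $\ell_1$.

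**States.** Each state has a position, and an injective partial successor map raises the position by one. For every index, a state has one *honest* action, with that index and its own position. The *mass* of a state is the total probability of its honest actions.

**Clashes.** Some pairs of non-blank actions of opposite sides *clash*. The *cost* of an action is the sum of the probabilities of the actions clashing with it.

**Definition 10** *These data form a track if the following hold.*

*(T1) Actions of opposite sides clash if their positions are at cyclic distance at least 5, and do not if the distance is 3. Honest actions of consecutive states do not clash.*

*(T2) Suppose that the position of an action $a$ is adjacent to that of a state $\sigma$, and that $a$ is not honest for a successor or predecessor of $\sigma$. Then $a$ clashes with all but at most $q/10$ honest actions of $\sigma$.*

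*(T3) Suppose that $z$ is spread, that two adjacent positions each have probability at least $1-\theta$, and that the actions played there cost at most $2\theta$. Then some state at one of these positions has mass at least $1/4$.*

A *window* consists of four consecutive states $\sigma_1,\dots,\sigma_4$. Its predecessor $\sigma_0$ and its successor $\sigma_5$ may or may not exist. A profile is *aligned* on the window if $\sigma_1,\dots,\sigma_4$ each have mass at least $1/4$, and every played action is honest for one of $\sigma_0,\dots,\sigma_5$.

We designate an *initial* window at positions $0,\dots,3$, without predecessor. We may also designate a *final* window, without successor, whose last state has lap 1.

**Potential.** We want a reward that increases, or decreases, at every lap. A bounded reward must be reset somewhere, so we let $\lambda$ choose between two places for the reset.

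Let $\chi$ be a piecewise linear function with values in $[0,1]$. It equals $0$ within $1/4$ of $1$ and of $3$, and it equals $1$ within $1/4$ of $2$ and of $4$. For $\lambda\in[-6,11]$, set $r_a=-\theta$ if $a$ is blank. For an action of lap $\ell$, set
$$r_a(\lambda)=\mu\Big(\lambda-\frac52\Big)\Big[(1-\chi(\lambda))\,\ell+\chi(\lambda)\big((\ell+2)\bmod 4\big)\Big]+3(1-2\lambda)_+\mathbf 1_a,\tag{2}$$
where $\mathbf 1_a$ indicates that $a$ is honest for a state of the initial window. The potential of the track is
$$\sum_az_ar_a(\lambda)-\sum_{\{a,b\}\text{ clashing}}z_az_b .$$
A profile is *locally optimal* if each played action is optimal up to $\mu/5$ among its agent's actions of the same index.

**Sensor.** Let $h$ be the probability that agent 1 plays lap 0 or 3. Each condition below is a conjunction of at most four affine tests.

| Condition | True if | False if |
|---|---|---|
| Above | $\lambda-h\ge5/4$ | $\lambda-h\le3/4$ |
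| Below | $\lambda-h\le11/4$ | $\lambda-h\ge13/4$ |
| Busy | no blank is played | some agent plays blanks with probability $\ge\theta$ |
| Start | all states of the initial window have mass 1 | one of them has mass $\le1/2$ |
| Finish | all states of the final window have mass 1 | one has mass $\le1/2$, or there is no final window |

Given a further sensor Ok, define
$$E=(\mathrm{Below}\vee\mathrm{Finish})\wedge\big(\mathrm{Start}\vee(\mathrm{Above}\wedge\mathrm{Busy}\wedge\mathrm{Ok})\big).$$

**Proposition 11** *Let $z$ be spread and locally optimal at $\lambda$. Assume that Ok is decided if $z$ is aligned, and true if $z$ is aligned on the initial window.*

*i) If $\lambda\le0$, then $E$ is true.*

*ii) If $E$ is undecided, then Ok is true and only the honest actions of one window are played. This window is either non-initial without predecessor, or non-final without successor.*

### 5.2. The counter and the machine

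**The counter.** It has one index, and one state and one non-blank action at each position $0,\dots,\bar p$. Here $\bar p\equiv7\pmod{16}$ and $J=\bar p+9$. Actions clash only as required by (T1), so (T2) and (T3) are immediate. Its first window is initial and its last is final.

**The machine.** Choose $k=\Theta(\sqrt s)$ large enough that the variables of Lemma 8 fit in a $k\times k$ array. Unused cells are constrained to be zero. Let $F$ be a prime field of size $q\in[10k,20k]$, and label the rows and the columns by $k$ elements of $F$.

A state is a pair $(p,w)$, where $w$ is an array with entries in $F$. We identify $w$ with the polynomial of degree less than $k$ in each variable that interpolates it. An instruction applies only if its variables are Boolean, and validity requires all entries to be Boolean. The initial window begins at the source, and there is no final window.

*Line $j$* of $w$ means $w(j,\cdot)$ at even positions and $w(\cdot,j)$ at odd positions. Let $I_p$ be the set of at most six labels of lines that contain the variables of instructions $p-1$ and $p$.

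An action of position $p$ and index $j$ is a list of polynomials of degree less than $k$. It has a *main line* labeled $j$, and an *auxiliary line* for each label in $I_p$. It is honest for $(p,w)$ if these are the corresponding lines of $w$.

The auxiliary lines determine whether instruction $p$ applies, and which polynomial it adds to $w$. Adding line $j$ of this polynomial to the main line gives the action's *forecast* for position $p+1$. The inverse of instruction $p-1$ likewise gives a forecast for position $p-1$, when it applies.

A forecast crosses every line of an action at the adjacent position in one point of $F^2$. Two actions at adjacent positions clash unless each has a forecast for the other's position that agrees with all the other's lines at the crossing points. The remaining clashes are given by (T1).

**Checking validity.** Choose a position $p$ of agent 0, and a constraint in force there or the requirement that one entry be Boolean. Choose polynomials of degree less than $k$ for the columns containing its variables, in such a way that it is violated. Consider the probability that agent 0 plays position $p$ with a main line agreeing with these columns. The machine's Ok is false if the maximum of these probabilities is at least $1/4$, and true if it is at most $1/5$.

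**Lemma 12** *The machine is a track with $2^{O(\sqrt s\log s)}$ actions and pieces. If a spread profile is aligned on a window, then Ok is true when the states of the window are valid, and false otherwise.*

### 5.3. The pumps

Call $\xi\in Q$ *critical* for $\varphi$ if $\nabla\varphi(\xi)\cdot(\xi'-\xi)\le0$ for all $\xi'\in Q$. The next lemma deforms the zero function into $|\xi|^2$, while a second function keeps the critical points in two separate classes. At the start, the first class contains every point. At the end, it contains only the minimum.

**Lemma 13** *There are a triangle $Q\subset\mathbb R^2$ with $0$ in its interior, convex quadratics $\varphi_t$, and maxima $b_t$ of at most six affine functions, with coefficients Lipschitz in $t\in[0,1]$, such that:*

*i) $\varphi_0=b_0=0$ and $\varphi_1(\xi)=|\xi|^2$.*

*ii) $b_1(\xi)=1-32\min_i\xi^i$ in barycentric coordinates, and $b_1(0)=0$.*

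*iii) At every critical point of $\varphi_t$, either $b_t\le0$ or $b_t\ge1$.*

We run this deformation on $q$ triangles, one after another. Identify $F$ with $\{1,\dots,q\}$. For $\xi=(\xi_1,\dots,\xi_q)$ put $N_i=\max_{j\le i}|\xi_j|^2$, with $N_0=0$. For $1\le i\le q$, $t\in[0,1]$ and a constant $\beta\in(0,1)$, define
$$\begin{aligned}
\Psi_{2i-2+t}&=N_{i-1}+\varphi_t(\xi_i),\\
\Psi_{2i-1+t}&=(1-t)(N_{i-1}+|\xi_i|^2)+tN_i,\\
\Psi_{2q+t}&=(1-t+t\beta)N_q,\\
B_{2i-2+t}&=\max\{0,\,b_1(\xi_1),\dots,b_1(\xi_{i-1}),\,b_t(\xi_i)\}.
\end{aligned}$$
On the remaining intervals of $[0,2q+1]$, the function $B_\tau$ does not vary with $\tau$. On $(2Q)^q$, both families are bounded and Lipschitz in $\tau$, uniformly in $q$.

For a distribution $\pi$ on $F$, let
$$K(\pi,\xi)=\sum_j(\pi_j-1/q)\;\xi_j\cdot(1,0).$$

**Proposition 14** *There are constants $\nu,\beta,e>0$ with the following property. Suppose that $\xi\in Q^q$, a distribution $\pi$ and an affine function $L$ satisfy:*

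*(P1) $L\le\Psi_\tau+e$ on $(2Q)^q$, and $L(\xi)\ge\Psi_\tau(\xi)-e$;*

*(P2) $\xi$ maximizes $L+\nu K(\pi,\cdot)$ over $Q^q$ up to $e$;*

*(P3) $\nu K(\pi,\xi)\ge-e$.*

*Then $B_\tau(\xi)\notin[1/4,3/4]$. If moreover $\tau=2q+1$ and $B_\tau(\xi)<1/4$, then $\pi$ is within $\theta$ of uniform in $\ell_1$.*

**The agents of a pump.** Each machine agent, with index distribution $\pi$, receives two partners. The *holder* is on the opposite side. It chooses a vertex of $Q^q$, and $\xi$ denotes its mean. The *lifter* is on the machine agent's side. It chooses a counter position $p$ and a function $L\in\mathcal L_p$.

Here $\tau(p)=(2q+1)p/\bar p$, and $\mathcal L_p$ is a family of affine minorants of $\Psi_{\tau(p)}$ whose maximum is within $e/2$ of it on $Q^q$. Tangent planes to the quadratics on a constant grid give such a family, with $O(q^2)$ bounded members. Take $\bar p=O(q)$ so large that a change of at most 8 in $p$ changes $\Psi_{\tau(p)}$ and $B_{\tau(p)}$ by at most $\min(e,1/12)$ on $(2Q)^q$.

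Fix a counter agent on the holder's side. Let $\mathrm{far}(p)$ be the probability that it does not play a position in $[p-4,p+4]$. For a large constant $D$, the pump's potential is
$$\Pi^{\rm pump}=\mathbb E_{(p,L)}\big[L(\xi)-D\,\mathrm{far}(p)\big]+\nu K(\pi,\xi).$$
Its *alarm* is the test $\max_p[B_{\tau(p)}(\xi)-D\,\mathrm{far}(p)]$, with thresholds $1/3$ and $2/3$. The counter's Ok is the conjunction of the negations of the four alarms.

### 5.4. Proof of Theorem 3 and Corollary 4

Choose small constants $\gamma_1$, $\gamma_2$ and $\varepsilon_0$, in this order. Let Early be true for $\lambda\le5$ and false for $\lambda\ge6$. Consider the potential and the sensor
$$\Pi^{\rm counter}_\lambda+\gamma_1\sum\Pi^{\rm pump}+\gamma_2\Pi^{\rm machine}_{\lambda-6},\qquad E_{\rm counter}\wedge(\mathrm{Early}\vee E_{\rm machine}),$$
where $E_{\rm machine}$ is evaluated at $\lambda-6$. This is a bounded controlled team of size $2^{O(\sqrt s\log s)}$. By Proposition 7, it suffices to extract a solution from a pair $(\lambda,z)$ satisfying (1).

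*Both tracks are locally optimal.* The counter's payoffs are perturbed by only $O(\gamma_1)$. For a machine agent, the pump term depends only on the index, so $\varepsilon_0\le\gamma_2\mu/5$ suffices.

*The pumps satisfy Proposition 14 when the counter is aligned.* Let $p$ be any position of the window, and put $\tau=\tau(p)$. Then $\mathrm{far}(p)=0$, while $\mathrm{far}(p')=1$ for $|p'-p|>8$. Since $D$ is large, the lifter only plays positions within 8 of $p$. The mean of its affine functions thus satisfies (P1). Stability of the holder gives (P2).

The machine agent could make its index uniform, and hence make $K$ zero, while changing the other terms by $O(\gamma_2)$. This gives (P3). Finally, the alarm's value is within $1/12$ of $B_\tau(\xi)$, so the alarm is decided. It is false on the initial window, since $B_0=0$.

*The counter's sensor is decided.* Proposition 11 now applies to the counter, which has no window of the kind described in part ii). Suppose that $E_{\rm counter}$ is true and $\lambda\ge5$. Then Below is false, so Finish is true, Start is false and Ok is true. Taking $p=\bar p$ above shows that the machine's profile is spread.

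*The machine's sensor is undecided.* At $\lambda=0$, the whole sensor is true by Proposition 11 i). At $\lambda=11$ it is false, because Early and the machine's Below are false. By (1), it must therefore be undecided.

Hence $E_{\rm counter}$ is true and $\lambda>5$, so the machine's profile is spread. By Lemma 12, Proposition 11 applies to the machine. As $E_{\rm machine}$ is not true, we have $\lambda>6$. Thus Early is false and $E_{\rm machine}$ is undecided.

The machine therefore plays a window of valid states that has no successor, or that is non-initial and has no predecessor. We recover its states by interpolation, and Lemma 8 gives a solution. This proves Theorem 3.

Since $\log n=O(\sqrt s\log s)$, an algorithm as in Corollary 4 i) would solve End-of-Line in time $2^{O(s/\log^{c'-2}s)}$. This proves i), with $c'=c+2$. For ii), each side contains a machine agent playing at least $q/2$ indices, and $\log n=O(q\log q)$. □

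## 6. Conclusion

Under ETH for PPAD, reducing a robust game to a general bi-matrix game and then sampling is optimal for small constant accuracy, up to powers of $\log\log n$ in the exponent. This is already so for common payoffs and the smallest non-trivial kernel.

The constant $\varepsilon$ is very small, and we have not computed it. It remains open which accuracies are attainable in polynomial time for one-pair games, and whether the factor $\log\log n$ in Corollary 4 ii) can be removed in the hard instances.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 5

Rescale the tests to have thresholds $\pm1$. Add one agent on each side, called a dial. The dials choose $t_1$ and $t_2$ in a grid of $[0,11]$ of mesh $\kappa$. In each test, replace $\lambda$ by the mean of the dial on the side that the test reads.

Give each test and each connective an agent, with an action "off" and one action per piece. Its *output* is the probability of not playing "off". A connective with inputs $o,o'$ has a single piece: $2o+2o'-3$ for $\wedge$, $2o+2o'-1$ for $\vee$, and $1-2o$ for $\neg$. Insert copying agents, with piece $2o-1$, so that each of these agents is opposite to what it reads and the root is on side 2.

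Number these agents $g=1,2,\dots$, with inputs first, and let $f_g$ be the expected value of the piece chosen by $g$, counting "off" as zero. Define $\lambda$ as 11 times the root's output. The new potential is
$$\Pi+\sum_az_a\,\mathbb E\,r_a(t_{(a)})+\sum_g\eta^gf_g-H_2\,\mathbb E(t_1-t_2)^2-H_1\,\mathbb E\,t_1^2,$$
where $t_{(a)}$ is the dial opposite to $a$. Side 1 receives in addition $2H_1\lambda\,\mathbb E\,t_1$, a term of rank one.

Up to terms independent of their own actions, the dials get
$$-H_2(t_2-\mathbb E\,t_1)^2+O(1)\qquad\text{and}\qquad-H_1(t_1-\lambda)^2+O(H_2).$$
Choosing $H_2$ and then $H_1$ large forces all their played values to lie within $2\kappa$ of $\lambda$.

For agent $g$, the advantage of a piece over "off" is $\eta^g(\text{value of the piece}+O(\eta))$. Take $\kappa$, $\eta$ and then $\varepsilon_1$ small. By induction, every true subformula has output 1 and every false one has output 0. This gives the implications in (1). The payoff differences of the original agents are those of $\Pi_\lambda$ up to $O(\kappa+\eta)$, which gives stability. □

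### A.2. Proof of Lemma 6

Add one-action agents, on which $W,c,d$ vanish, so that the agents can be numbered $0,\dots,2r-1$ with the odd ones on side 1. Arrange that agents $2r-1,1,0,2$ are added ones, with actions $a_1,a_2,b_1,b_2$ respectively. The rows are the actions of side 1, and the columns are those of side 2.

**A ring.** For $i\le2r-2$, let $R^\circ$ and $C^\circ$ both have entry $2^i$ between the actions of agents $i$ and $i+1$. At $(a_1,b_1)$, put $R^\circ=1/2$ and $C^\circ=2^{2r-1}$, and let $\delta=2^{2r-1}-1/2$. All other entries are zero.

Let $m_i$ be the total probability of the actions of agent $i$, and put $\zeta_i=2^im_i$. Each of these actions earns $\zeta_{i-1}+\zeta_{i+1}/2$, with cyclic indices.

Consider an $\eta$-stable pair with $\eta$ small. A player's best payoff $V$ is at least every $\zeta_j$ of the opponent, so $V\ge1/r$. Thus $m_i>0$ implies $\zeta_{i-1}\ge V/2-\eta>0$, and all the $m_i$ are positive.

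The largest deviation $\Delta$ of the opponent's $\zeta_j$ from $2V/3$ then satisfies $\Delta\le\eta+\Delta/2$. Hence
$$m_i=m_i^\circ+O(\eta),\tag{3}$$
where $m_i^\circ$ is proportional to $2^{-i}$ on each side.

**Adding the team.** Write $m_a^\circ$ for the value attached to the agent of $a$. Put $\hat W_{ab}=W_{ab}/(m_a^\circ m_b^\circ)$, $\hat c_a=c_a/(\delta m_a^\circ)$ and $\hat d_b=d_b/m_b^\circ$. For a small constant $\gamma$, define
$$R_1=R^\circ+\gamma^2(\hat W-\delta\hat c\hat d^\top)-\gamma\delta\,\mathbf e_{a_1}\hat d^\top,\qquad C_1=C^\circ+\gamma^2\hat W+\gamma\delta\,\hat c\,\mathbf e_{b_1}^\top,$$
$$\Lambda_1=I-\gamma\hat c(\mathbf e_{a_1}-\mathbf e_{a_2})^\top,\qquad\Lambda_2=I-\gamma\hat d(\mathbf e_{b_1}-\mathbf e_{b_2})^\top .$$
Set $R=\Lambda_1R_1\Lambda_2^\top$ and $C=\Lambda_1C_1\Lambda_2^\top$. We have
$$C_1-R_1=\delta(\mathbf e_{a_1}+\gamma\hat c)(\mathbf e_{b_1}+\gamma\hat d)^\top .$$
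The matrices $\Lambda_1,\Lambda_2$ map these two factors to $\mathbf e_{a_1},\mathbf e_{b_1}$. Therefore $C-R=\delta\,\mathbf e_{a_1}\mathbf e_{b_1}^\top$.

**Stable pairs.** Let $(x,y)$ be $\gamma^3$-stable for $(R,C)$. It is $O(\gamma)$-stable for the ring. So (3) holds with $\eta=O(\gamma)$, and $a_1,a_2,b_1,b_2$ are played. Let $z$ be the conditional profile.

Put $\tilde y=\Lambda_2^\top y$, which differs from $y$ only at $b_1,b_2$. Since $\hat c$ vanishes at $a_1,a_2$,
$$(Ry)_a=(R_1\tilde y)_a-\gamma\hat c_a\big[(Ry)_{a_1}-(Ry)_{a_2}\big]=(R_1\tilde y)_a+O(\gamma^4).$$
Let $a$ be an action of an original agent $i$. Up to a term depending only on $i$, the last expression equals
$$\frac{\gamma^2}{m_i^\circ}\Big[\big((W-cd^\top)z^2\big)_a+O(\gamma)\Big].$$
The same calculation for $C^\top x$ gives $W^\top z^1$. So $z$ is $O(\gamma)$-stable, and we take $\varepsilon_2=\gamma^3$. □

### A.3. Proof of Lemma 8

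We may assume that the outputs of the circuits are gates. Use registers $X,Y$ and one variable per gate, with $S$ reading $X$ and $P$ reading $Y$. At the beginning of the cycle, all variables outside $X$ are constrained to be zero. Proceed one bit at a time:

1. Rewrite the gates of $S$ to their equations in topological order. Rewrite $Y$ to the outputs of $S$, and then the gates of $P$ to their equations.
2. Assert that $X$ equals the outputs of $P$.
3. Release the equalities between $Y$ and the outputs of $S$.
4. Rewrite to zero the gates of $S$, then $X$, then the gates of $P$, taking gates in reverse order.
5. For each $i$, replace $X_i=0$ by $X_i=Y_i$, and then this constraint by $Y_i=0$.

The original constraints are now in force again. A valid state lacks a successor only before a failing assertion, in which case $P(S(X))\ne X$. It lacks a predecessor only after the release of a constraint that it violates, in which case $X=P(Y)$ and $S(X)\neq Y$.

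In the second case $Y$ is a solution unless $Y=0$. If $Y=0$, all variables are determined, and the release must concern the last non-zero bit of $S(0)$. This unique state is the source. Number its position 0 and insert idle instructions there. □

### A.4. Proof of Proposition 11

The first term of (2) is less than $\theta/3$ in absolute value, and costs are at most 2. For $\lambda\le0$, the second term therefore makes the honest actions of the initial window the only played ones. Then Start and Below are true, which proves i).

In general, comparison with the blank shows that every played action not receiving the second term costs at most $2\theta$. Moreover, (T2) and spreadness imply:

(∗) *If $\sigma$ has mass at least $1/4$, then an action of cost at most $2\theta$ at an adjacent position is honest for the successor or the predecessor of $\sigma$.*

Indeed, any other action there costs at least $1/4-1/10-\theta$.

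**Step 1.** *Suppose that the states of a window have mass at least $1/4$, and that the window is initial or $\lambda\ge1/2$. Then $z$ is aligned on it.*

A played non-blank action that is not honest for the window costs at most $2\theta$. By (T1), its position is within 3 of both window positions of the other parity. It therefore lies in the window or next to it, and (∗) applies. The honest actions of the window now cost zero, so no blank is played.

**Step 2.** *If $\lambda\ge1/2$ and Busy is not false, then $z$ is aligned on some window.*

Fix agent $i$ and a played non-blank action of the other side. This action costs at most $2\theta$. So agent $i$ puts probability at least $1-3\theta$ on its two positions within distance 3 of it. One of them, $p_i$, has probability at least $1/4$.

By (T1), each cyclic difference $p_{i+1}-p_i$ is $1$ or $-3$. Their sum vanishes modulo 16, so exactly one equals $-3$, and the four positions are consecutive. By (T1) again, the agents of the two middle positions play no other position. Thus (T3) gives a state of mass at least $1/4$. Repeated use of (∗) extends it to a window on these four positions, and Step 1 applies.

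**Step 3.** *Let $z$ be aligned on a window. If Below is undecided, the window has no successor. If Above is undecided, it has no predecessor. In both cases only its honest actions are played.*

Here $\lambda>3/4$, so the second term of (2) vanishes. We claim that the reward of $\sigma_{i+4}$ exceeds that of $\sigma_i$ by $\mu(\lambda-5/2)$, for $i=0,1$, whenever both states exist.

Let $\ell$ be the lap of $\sigma_i$. Modulo 16, all played positions lie in $[4\ell-1,4\ell+8]$. So agent 1 plays only laps $\ell$ and $\ell+1$.

- If $\ell=3$, then $h=1$ and $\chi(\lambda)=1$.
- If $\ell=1$, then $h=0$ and $\chi(\lambda)=0$.
- If $\ell$ is $0$ or $2$, the value of $\chi$ is irrelevant.

In each case the bracket in (2) increases by one, as claimed.

If Below is undecided, this difference exceeds $\mu/4$. At each index, the honest action of $\sigma_4$ then beats that of $\sigma_0$, which is therefore not played. If $\sigma_5$ existed, its honest actions would cost zero and beat those of $\sigma_1$, which has positive mass. This is impossible. If Above is undecided, the difference is below $-\mu/4$ and the argument is symmetric.

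**Step 4.** Suppose that $E$ is undecided. Its second factor is not false, so $z$ is aligned by Step 1 or Step 2, and Busy and Ok are true. Hence one of $\mathrm{Start}\vee\mathrm{Above}$ and $\mathrm{Below}\vee\mathrm{Finish}$ is undecided.

In the first case Start is not true. If Above is undecided, Step 3 gives the conclusion. Otherwise Above is false and Start is undecided. Then $\lambda\le7/4$, and $z$ is aligned on the initial window by Step 1. Passing from lap 0 to lap 1 loses at least $3\mu/4$, so $\sigma_5$ is not played. This makes Start true, a contradiction.

In the second case Finish is not true. If Below is undecided, Step 3 again gives the conclusion. Otherwise $\lambda\ge13/4$, and $z$ is aligned on the final window by Step 1. Passing back from lap 1 to lap 0 loses at least $3\mu/4$, so $\sigma_0$ is not played. This makes Finish true, a contradiction. □

### A.5. Proof of Lemma 12

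An action or a piece is described by $O(k)$ field elements and $O(\log s)$ further bits. This gives the size bound, and (T1) holds by construction.

For (T2), if $\sigma$ has no neighbor at the position of $a$, its honest actions have no forecast and all clash with $a$. Otherwise their forecasts are correct, and some line of $a$ is wrong. A wrong line agrees with the correct one at fewer than $k\le q/10$ points.

For (T3), let the positions be $p$ and $p+1$. Call a pair of actions of their two agents *faulty* if the actions clash or are not at these positions. Under $z$, a pair is faulty with probability at most $4\theta$.

By spreadness and averaging, we can choose one action $a_j$ of the first agent per index so that $(a_j,a')$ is faulty with probability at most $5\theta$, for $j$ uniform and $a'$ drawn from $z$. We can then choose one action $a'_{j'}$ of the second agent per index so that at most a fraction $6\theta$ of the pairs $(a_j,a'_{j'})$ is faulty.

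Apply Theorem 9 with $\delta=1/100$ to the forecasts of the $a_j$ and the main lines of the $a'_{j'}$, using zero when these are missing. We obtain a polynomial $w$ with which all but a fraction $1/1000$ of the forecasts agree entirely. An action $a'$ that is not honest for $(p+1,w)$ forms a faulty pair with at least half of the $a_j$. So this state has mass at least $1-10\theta$.

Finally, let a spread profile be aligned on a window. The states $\sigma_0,\dots,\sigma_5$ that exist are all valid or all invalid. If they are valid, every violating choice includes a wrong column, which agrees with the main line with probability at most $1/10+\theta$. If they are invalid, take the window state belonging to agent 0, a requirement that it violates, and its true columns. The resulting probability is at least $1/4$. □

### A.6. Proof of Lemma 13

Let $v_1=(0,0)$, $v_2=(4,0)$ and $v_3=(\alpha,4)$. For a point $o$, consider the function $|v-o|^2$ of the barycentric coordinates $\xi^i$ of $v=\sum_i\xi^iv_i$. Vary $\alpha$ and $o$ in three stages:

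1. With $\alpha=4$, move $o$ in straight lines from $(10,-1)$ to $(2,-1)$, and then to $(2,1)$.
2. Decrease $\alpha$ to $-1$.
3. Move $o$ in a straight line to $(-1/8,1)$.

Throughout, $o\cdot v_3\ge2$ and $|v_3|^2\le32$. Put
$$b=\max\{1-32\xi^1,\ 16\xi^3-512\xi^2\}.$$

An interior critical point equals $o$. A critical point inside an edge is the projection of $o$ on that edge, and requires $o$ to lie weakly on the triangle's side of it. This leaves four cases.

- If $v=o$, then $\xi^1\ge3/16$ and $\xi^2\ge1/32$ along the path, so $b\le0$.
- If $v=v_1$ or $v$ is inside the edge $v_1v_2$, then $\xi^1\ge1/2$ and $\xi^3=0$, so $b\le0$.
- If $v$ is inside the edge $v_1v_3$, then $\xi^2=0$ and $\xi^3=o\cdot v_3/|v_3|^2\ge1/16$, so $b\ge1$.
- If $v$ is on the closed edge $v_2v_3$, then $\xi^1=0$, so $b\ge1$.

At the start of the path, only $v_1$ is critical. Indeed, $(v-o)\cdot(v_1-v)$ is concave in $v$, zero at $v_1$, and positive at $v_2$ and $v_3$.

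At the end, $o\cdot v_2<0$ excludes the second case, and $o$ has barycentric coordinates $(23/32,1/32,1/4)$. Thus $b$ and $b_1$ are both at most 0 at $o$, and both at least 1 at the other critical points.

Let $Q$ be the last triangle, translated so that $o=0$, and transport all functions to it by barycentric coordinates. First scale $\varphi_t$ up from zero to the starting function, keeping $b_t=0$. Next scale $b_t$ up to $b$. Then follow the path. Finally, interpolate linearly from $b$ to $b_1$. Property iii) holds in all four phases. □

### A.7. Proof of Proposition 14

Call $\xi\in Q$ *$\delta$-critical* for $\varphi_t$ if some $g\in\mathbb R^2$ satisfies
$$g\cdot(\xi'-\xi)\le\delta\ \text{ on }Q,\qquad\varphi_t(\xi')\ge\varphi_t(\xi)+g\cdot(\xi'-\xi)-\delta\ \text{ on }2Q .$$
Since $Q$ lies in the interior of $2Q$, these vectors $g$ stay bounded as $\delta\to0$, and their limits are gradients. By compactness and Lemma 13 iii), there is a constant $\delta>0$ such that $b_t\notin[1/4,3/4]$ at every $\delta$-critical point, for every $t$.

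Assume $B_\tau(\xi)\le3/4$. We show that $B_\tau(\xi)<1/4$. Call coordinate $j$ *done* if $\tau\ge2j-1$, and *current* if $2j-2<\tau<2j-1$.

The function $\Psi_\tau$ is the sum of a function $N$ of the done coordinates and, if some coordinate $i$ is current, of $\varphi_t(\xi_i)$. We have $N(0)=0$. For $\tau\le2q$ we have $N\ge\max_{j\text{ done}}|\xi_j|^2$, and afterwards the same bound holds with a factor $\beta$.

**Done coordinates.** Let $\xi^0$ be $\xi$ with its done coordinates replaced by zero. Since $b_1(\xi_j)\le3/4$, the barycentric coordinates of each done $\xi_j$ are at least $1/128$. Therefore $\xi+(\xi-\xi^0)/128$ lies in $Q^q$.

Condition (P1) gives $L(\xi)-L(\xi^0)\ge N(\xi)-2e$. Applying (P2) to the point just found, we obtain
$$N(\xi)\le130e-\nu K(\pi,\xi-\xi^0).$$
The last term is always $O(\nu)$. For $\tau\ge2q$ we have $\xi^0=0$, and (P3) bounds it by $e$.

Fix $\rho>0$ such that $Q$ contains the disc of radius $4\rho$ around zero, and $b_1<1/4$ on the disc of radius $\rho$. If $\nu$ is small and $e$ is small compared with $\beta$, every done coordinate satisfies $|\xi_j|\le\rho$. Hence $b_1(\xi_j)<1/4$.

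**The current coordinate.** Restricting (P1) and (P2) to this coordinate shows that it is $O(\nu+e)$-critical. For small $\nu$ and $e$, it follows that $b_t(\xi_i)<1/4$. This proves the first claim.

**The last time.** Let $\tau=2q+1$, so that all coordinates are done and $\Psi_\tau=\beta N_q$. Put $\xi'_j=(2\rho\,\mathrm{sign}(\pi_j-1/q),\,0)$. Both $\xi'$ and $2\xi-\xi'$ lie in $Q^q$, and (P1) gives
$$L(\xi')-L(\xi)=L(\xi)-L(2\xi-\xi')\ge-2e-16\beta\rho^2 .$$
Also, $K(\pi,\xi'-\xi)\ge\rho\sum_j|\pi_j-1/q|$. By (P2),
$$\nu\rho\sum_j|\pi_j-1/q|\le3e+16\beta\rho^2 .$$
Choosing $\nu$, then $\beta$, then $e$ sufficiently small makes the sum at most $\theta$. None of these choices depends on $q$. □
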